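\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title{Characterizing inscribable polytopes via slack matrices:\\ a short proof by induction on facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytope is called inscribable when some polytope of the same combinatorial type has its vertices on a sphere. Chen, Gouveia, Hare, and Wiebe showed that, for a $d$-polytope, this is equivalent to the existence of a certain positive semi-definite matrix of rank $d+1$ containing the sign pattern of a slack matrix. We give a short, self-contained proof of their theorem. The main step is to recover a polytope from the sign pattern. Earlier proofs of this step use algebraic topology or the connectivity of flag graphs. We replace them by an induction that only intersects a line with a system of linear inequalities.
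\end{abstract}

\section{Introduction}
A polytope is \emph{inscribable} if its combinatorial type can be realized with every vertex on one sphere. Steiner \cite{Steiner} asked in 1832 whether this is always possible in dimension three. Steinitz \cite{Steinitz} found counterexamples in 1928, and Rivin \cite{Rivin} described the inscribable 3-polytopes in 1996. Padrol and Ziegler \cite{PZ} asked for criteria in higher dimensions, and Chen, Gouveia, Hare, and Wiebe \cite[Theorem~3]{CGHW} gave one in terms of slack matrices. It is stated below as Theorem~\ref{thm:main}.

The difficulty of that theorem lies in one step. Factoring the matrix in the criterion produces points and halfspaces in $\R^d$ with the same incidences as the vertices and facets of a given $d$-polytope. One must show that the convex hull of the points has the expected faces \emph{and no others}. We know of two earlier approaches to this step.

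The first is topological. The proof in \cite{CGHW} invokes several results on slack matrices, chiefly \cite[Theorem~2.2]{GMTW}, which is a consequence of \cite[Theorem~22]{GGKPRT}. The latter is proved by showing that part of the boundary of a polyhedron is homotopy equivalent to a sphere, and then using cohomology to see that it is the whole boundary. Joswig and Ziegler \cite[Theorem~5.1]{JZ} prove a related result with the nerve theorem and homology.

The second is combinatorial, and is the simplest earlier complete argument that we know. Dobbins \cite[Theorem~1 and Lemma~3]{Dobbins}, who credits similar ideas to D\'iaz \cite{Diaz}, embeds one face lattice in the other, checks that their ranks agree, and passes to their flag graphs. These graphs are regular by the diamond property. They are also connected, which takes a further induction based on the connectivity of polytope graphs (see \cite[Theorem~6]{Dobbins}). Hence the embedding is onto. The required statement also appears in \cite[Proposition~2.2]{RSZ}, but the brief justification there does not discuss why no further facets occur.

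In this paper, we prove the step directly: a point satisfying the inequalities lies between two such points at which an inequality is tight, and induction applies to those two. This device comes from the classical proof of Minkowski's theorem that a convex body is the convex hull of its extreme points (see \cite[Section~1.4]{Schneider}), and a reduction to boundary points also occurs in \cite{GGKPRT}. Our contribution is to run the induction over the facets of the \emph{given} polytope, and to read off from the incidences a direction in which all chords are bounded. As a result, nothing has to be known in advance about the faces, dimension, or boundedness of the new polyhedron. We use no topology, flags, connectivity theorem, or result on slack matrices.

After fixing notation, we prove the main step in Section~\ref{sec:recover}. Section~\ref{sec:main} deduces the theorem and its formulation as a minimum rank problem, and Section~\ref{sec:conclusion} comments on the scope of the argument.

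\subsection{Notation}
We write $\one_n$ and $\mathbf{0}_n$ for the vectors of $n$ ones and $n$ zeros, $I_d$ for the identity matrix, and $X\succeq0$ when $X$ is symmetric positive semi-definite. Throughout, $P\subset\R^d$ is a $d$-polytope with vertices $p_1,\ldots,p_n$ and facets $F_1,\ldots,F_m$. We assume $d\ge1$, except in Lemma~\ref{lem:hull}, where $P$ may be a point (with no facets).

A \emph{slack matrix} of $P$ has entries $c_j-a_j^\top p_i$, where $a_j^\top x\le c_j$ is an inequality defining $F_j$. Thus $S\in\R^{n\times m}$ is nonnegative with the support of a slack matrix of $P$ exactly when
\[
S_{ij}=0\ \text{ if } p_i\in F_j,\qquad S_{ij}>0\ \text{ if } p_i\notin F_j.
\]
In that case we say that $S$ \emph{has the pattern of $P$}.

From polytope theory we need only the following textbook facts \cite[Chapter~8]{Schrijver}.
\begin{itemize}
\item[(F1)] $P$ is the convex hull of its vertices and the solution set of its facet inequalities. The faces of a face $F$ are the faces of $P$ contained in $F$.
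\item[(F2)] If a polytope $Q$ is the solution set of affine inequalities $\ell_1\ge0,\ldots,\ell_m\ge0$, possibly redundant, then its nonempty faces are exactly the nonempty sets of the form
\[
Q_J=\{x\in Q:\ell_j(x)=0\text{ for all }j\in J\},\qquad J\subseteq\{1,\ldots,m\}.
\]
\end{itemize}
In particular, every nonempty proper face of $P$ is an intersection of facets.

\section{Recovering a polytope from its pattern}\label{sec:recover}
In this section, we show that points and inequalities with the pattern of $P$ describe a single polytope, and then that this polytope has the combinatorial type of $P$.

\begin{lemma}\label{lem:hull}
Let $v_1,\ldots,v_n$ be points of a $d$-dimensional real affine space $E$, and let $\ell_1,\ldots,\ell_m$ be affine functions on $E$. If the matrix $(\ell_j(v_i))$ has the pattern of the $d$-polytope $P$, then
\[
\conv\{v_1,\ldots,v_n\}=\{x\in E:\ell_j(x)\ge0\text{ for all }j\}.
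\]
\end{lemma}

\begin{proof}
Call the left side $C$ and the right side $Q$. Clearly $C\subseteq Q$. We prove $Q\subseteq C$ by induction on $d$. If $d=0$, then $E=\{v_1\}=C$.

Let $d\ge1$ and $x\in Q$. Since vertices are intersections of facets, some facet contains $p_1$ but not $p_2$, and another contains $p_2$ but not $p_1$. So along the line $t\mapsto x+t(v_2-v_1)$, one of the functions $\ell_j$ strictly increases and another strictly decreases. The line therefore meets $Q$ in a closed bounded segment containing $x$ (possibly a single point), and some $\ell_j$ vanishes at each endpoint. As $C$ is convex, it suffices to show that $y\in C$ whenever $y\in Q$ and $\ell_j(y)=0$ for some $j$.

The function $\ell_j$ vanishes at $y$ and is positive at some $v_i$, so its zero set $E'$ is an affine space of dimension $d-1$. Each facet of $F_j$ is an intersection of facets of $P$. It thus lies in some $F_k$ with $k\ne j$, and equals $F_j\cap F_k$ by maximality. Choose one such $k$ for each facet of $F_j$. The points $v_i$ with $p_i\in F_j$ lie in $E'$, and the values of the chosen functions $\ell_k$ at these points have the pattern of the $(d-1)$-polytope $F_j$. Since $y\in E'$ and all $\ell_k(y)\ge0$, induction gives $y\in\conv\{v_i:p_i\in F_j\}\subseteq C$.
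\end{proof}

The next lemma is the usual observation that incidences determine the face lattice.

\begin{lemma}\label{lem:type}
The polytope $Q=\conv\{v_1,\ldots,v_n\}$ of Lemma~\ref{lem:hull} is combinatorially equivalent to $P$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hull} and (F2), the nonempty faces of $Q$ are the nonempty sets $Q_J$. Put
\[
N_J=\{i:v_i\in Q_J\}=\{i:p_i\in F_j\text{ for all }j\in J\}.
\]
Since all $\ell_j(v_i)$ are nonnegative, $Q_J=\conv\{v_i:i\in N_J\}$. Hence $Q_J\mapsto N_J$ identifies the nonempty faces of $Q$, ordered by inclusion, with the nonempty sets $N_J$. The same argument, applied to $P$ and its facet inequalities, yields the same sets $N_J$.
\end{proof}

\section{Characterizing inscribability}\label{sec:main}
In this section, we prove the theorem and then derive the minimum rank formulation. The center of the sphere need not be interior to an inscribed polytope, so a normalization comes first. As in \cite[Lemma~2]{CGHW}, which follows \cite[p.~285]{Grunbaum}, it is a projective change of coordinates. We obtain it by completing a square, and we only have to track signs.

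\begin{lemma}\label{lem:center}
If $P$ is inscribable, then there are unit vectors $v_1,\ldots,v_n$ spanning $\R^d$ and vectors $h_1,\ldots,h_m\in\R^d$ such that $(1-h_j^\top v_i)$ has the pattern of $P$.
\end{lemma}

\begin{proof}
The pattern depends only on the combinatorial type, so we may take $P$ to be inscribed. Place the origin in the interior of $P$, and write the facet inequalities as $a_j^\top x\le1$. If the sphere has center $-z$ and radius $r$, then $r>\|z\|$, and we may assume by scaling that $r^2-\|z\|^2=1$. Then $\|p_i\|^2=1-2z^\top p_i$. Put $T=(I_d+zz^\top)^{1/2}$ and $t_i=1-z^\top p_i=(1+\|p_i\|^2)/2>0$. We have
\[
\|Tp_i\|^2=\|p_i\|^2+(z^\top p_i)^2=t_i^2.
\]
So the vectors $v_i=Tp_i/t_i$ have norm one, and they span $\R^d$ because the $p_i$ do. With $h_j=T^{-1}(a_j-z)$ we get $1-h_j^\top v_i=(1-a_j^\top p_i)/t_i$, which has the required signs.
\end{proof}

The passage between vectors and matrices below is the Gram factorization used in \cite{CGHW}.

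\begin{theorem}[{\cite[Theorem~3]{CGHW}}]\label{thm:main}
A $d$-polytope $P$ is inscribable if and only if there is a matrix
\begin{equation}\label{eq:X}
X=\begin{bmatrix}
1&\one_n^\top&\one_m^\top\\
\one_n&A&S\\
\one_m&S^\top&B
\end{bmatrix}\succeq0
\end{equation}
of rank $d+1$ in which $A$ has constant diagonal and $S$ is nonnegative with the support of a slack matrix of $P$.
\end{theorem}

\begin{proof}
For any $v_1,\ldots,v_n,h_1,\ldots,h_m\in\R^d$, the Gram matrix of the vectors
\begin{equation}\label{eq:vectors}
(1,\mathbf{0}_d),\quad (1,v_1),\ldots,(1,v_n),\quad (1,-h_1),\ldots,(1,-h_m)
\end{equation}
has the form \eqref{eq:X}, with $A_{ii}=1+\|v_i\|^2$ and $S_{ij}=1-h_j^\top v_i$.

If $P$ is inscribable, take $v_i$ and $h_j$ from Lemma~\ref{lem:center}. Then $A_{ii}=2$ and $S$ has the pattern of $P$. The vectors \eqref{eq:vectors} span $\R^{d+1}$, so their Gram matrix has rank $d+1$.

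Conversely, a matrix $X$ as in the statement is the Gram matrix of vectors in $\R^{d+1}$. The first is a unit vector, so we can choose orthonormal coordinates in which it is $(1,\mathbf{0}_d)$. By the first row of $X$, all the vectors then have first coordinate $1$, so they have the form \eqref{eq:vectors}. Lemma~\ref{lem:type}, with $E=\R^d$ and $\ell_j(x)=1-h_j^\top x$, shows that $\conv\{v_1,\ldots,v_n\}$ is combinatorially equivalent to $P$. Its vertices are among the $v_i$, and these lie on one sphere because $\|v_i\|^2=A_{ii}-1$ is constant.
\end{proof}

The minimum rank problem of \cite{CGHW} minimizes $\rank X$ over the matrices \eqref{eq:X} in which all $A_{ii}=2$ and $S$ has the pattern of $P$. The proof above shows that $P$ is inscribable exactly when some feasible matrix has rank $d+1$. It also shows that no smaller rank occurs. Indeed, the converse direction used only $\rank X\le d+1$, and it produced a $d$-polytope $\conv\{v_1,\ldots,v_n\}$. The vectors \eqref{eq:vectors} therefore span $\R^{d+1}$, and $\rank X=d+1$. So the lower bound on the rank, which is an input in \cite{CGHW}, is here a consequence.

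\section{Conclusion}\label{sec:conclusion}
We proved the inscribability criterion of \cite{CGHW} in full, using linear algebra and the description of faces by tight inequalities. The induction in Lemma~\ref{lem:hull} takes the place of both the topological argument of \cite{GGKPRT} and the flag graph argument of \cite{Dobbins}. It relies on the hypothesis, present in Theorem~\ref{thm:main}, that the pattern comes from a polytope. Dobbins's theorem also treats incidence relations that are not known beforehand to be polytopal, and we do not reprove that more general result.

\end{document}
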